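\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}
\title{$M$ Clients Give a $\log^2 M$ Speedup:\\ Nearly Tight Bounds for Federated Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang (2022) gives federated algorithms for nonconvex composition problems with a sample complexity of $\tilde O(\epsilon^{-3})$ per client. This bound does not improve with the number $M$ of clients, although $M$ clients give a linear speedup when there is no composition. We determine how much improvement is possible for the distributionally robust objective of that paper, $\frac1M\sum_m f(\E[g^m(x;\zeta^m)])$. The optimal speedup is $(\log M)^{2-o(1)}$. Specifically, for $\log^6(1/\epsilon)\le M\le\exp(\epsilon^{-1/4})$, every randomized algorithm needs $\Omega(\epsilon^{-3}/\log^2(M/\epsilon))$ parallel sampling steps to find an $\epsilon$-stationary point. This holds with unlimited communication, scalar inner functions, and one fixed, known, convex outer function. Conversely, once $M$ exceeds a fixed power of $1/\epsilon$, a new algorithm uses $O(\epsilon^{-3}(\log\log M)^4/\log^2M)$ steps and $O(\epsilon^{-2})$ communication rounds. One logarithm comes from estimating a nonsmooth functional across clients. The other comes from searching many descent paths at once.
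\end{abstract}

\section{Introduction}
In federated composition optimization, each client applies a nonlinear function to an expectation that only this client can sample. We study the problem
\begin{align}\label{eq:1}
\min_{x\in\R^d}\ F(x):=\frac1M\sum_{m=1}^M f\big(g^m(x)\big),\qquad g^m(x)=\E\big[g^m(x;\zeta^m)\big]\in\R,
\end{align}
where $f$ is known and the distribution of $\zeta^m$ depends on $m$. The goal is an $\epsilon$-stationary point, that is, a point $\hat x$ with $\E\|\nabla F(\hat x)\|\le\epsilon$.

\textbf{Distributionally Robust Federated Learning.}
If $g^m$ is the risk of client $m$ and $f$ is increasing and convex, then \eqref{eq:1} puts more weight on poorly served clients \cite{comfedl}. This is problem (3) of Huang \cite{huang}, one of the two applications of that paper. Our lower bound uses the single outer function
\begin{align}\label{eq:f}
f(0)=0,\qquad f'(y)=1+\min\{y_+,1\}.
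\end{align}
Thus $f(y)=y+\frac12y_+^2$ for $y\le1$, and $F$ is the average risk plus a penalty for exceeding a target.

\begin{table}[h]
\centering\small
\caption{Bounds for problem \eqref{eq:1}. Sample complexity counts parallel steps, with one query per client per step. The first three rows are as reported in \cite{huang}. The fourth assumes only mean-squared smoothness. See the theorems for the ranges of $M$.}
\label{tab:1}
\begin{tabular}{c|c|c|c}\hline
\textbf{Result}&\textbf{Reference}&\textbf{Sample Complexity}&\textbf{Rounds}\\\hline
ComFedL&\cite{comfedl}&$O(\epsilon^{-8})$&$O(\epsilon^{-4})$\\
Local-SCGDM&\cite{gao}&$O(\epsilon^{-4})$&$O(\epsilon^{-3})$\\
MFCGD, AdaMFCGD&\cite{huang}&$\tilde O(\epsilon^{-3})$&$\tilde O(\epsilon^{-2})$\\
Lower bound, linear $f$&\cite{arjevani}&$\Omega(\epsilon^{-3}/M)$&unlimited\\\hline
Lower bound&Theorem \ref{th:1}&$\Omega\big(\epsilon^{-3}/\log^2(M/\epsilon)\big)$&unlimited\\
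FedList&Theorem \ref{th:2}&$O\big(\epsilon^{-3}(\log\log M)^4/\log^2M\big)$&$O(\epsilon^{-2})$\\\hline
\end{tabular}
\end{table}

For linear $f$, variance-reduced methods need only $\tilde O(\epsilon^{-3}/M+\epsilon^{-2})$ steps \cite{stem,patel}. The guarantee of \cite{huang} has no factor $1/M$ (see Table \ref{tab:1}), because each client tracks its own inner value to accuracy $\epsilon$. One might hope that cruder estimates would suffice after averaging over many clients. This leads to the following question.
\begin{tcolorbox}
\textbf{By how much can $M$ clients reduce the $\epsilon^{-3}$ sample complexity of problem \eqref{eq:1}?}
\end{tcolorbox}
The answer is a factor of $\log^2M$, up to powers of $\log\log M$. Our contributions are the following.
\begin{itemize}
\item[(1)] We prove a lower bound of $\Omega(\epsilon^{-3}/\log^2(M/\epsilon))$ steps for all randomized algorithms, under the assumptions that \cite{huang} places on the problem. In particular, no polynomial number of clients lowers the exponent $3$.
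\item[(2)] We give an algorithm, FedList, that matches this bound up to $(\log\log M)^4$ for polynomially large $M$. It uses $O(\epsilon^{-2})$ rounds.
\end{itemize}

\section{Related Works}
This section reviews the closest results and identifies the ideas that we borrow.

\subsection{Composition Optimization}
Nested variance reduction attains $O(\epsilon^{-3})$ samples on one machine \cite{zhang}. It builds on the telescoping estimator of SPIDER \cite{spider}, of which we use a multiplicative version. Hu et al.\ \cite{hu} prove lower bounds for conditional stochastic optimization through an abstract biased oracle. Wang and Yang \cite{alexr} prove lower bounds for convex finite sums of compositions, for a specified class of update schemes. Our lower bound allows arbitrary use of the samples themselves.

\subsection{Federated Optimization}
Federated methods with client-specific compositions appear in \cite{comfedl,gao,huang}. Wu et al.\ \cite{wu} obtain a linear speedup for a more general conditional problem, but from the slower base rate $\epsilon^{-5}$. FedDRO \cite{feddro} obtains a linear speedup when the inner functions are averaged \emph{before} $f$ is applied, so that clients can pool their samples. The lower bound of Arjevani et al.\ \cite{arjevani} counts all samples together and therefore decays as $1/M$ in our measure. We follow \cite{carmon,woodworth} in hiding random directions that must be found in order.

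\subsection{Nonsmooth Functional Estimation}
The moment-matching priors in our construction are due to Lepski, Nemirovski and Spokoiny \cite{lns} and Cai and Low \cite{cailow}. Vinayak et al.\ \cite{vinayak} show that $n$ tosses of each of $M$ coins determine the distribution of the biases to Wasserstein accuracy of order $1/\sqrt{n\log M}$, in a suitable range of $n$. This phenomenon accounts for one of our two logarithms. Mixture lower bounds for estimating a nested expectation also appear in \cite{curv}. These works estimate a fixed quantity. Our lower bound forces $1/\epsilon$ such estimation problems to be solved in sequence, and the second logarithm is specific to optimization. Our algorithm also uses the Poisson estimator from Monte Carlo simulation \cite{beskos}, and list trimming in the spirit of \cite{ibarra}.

\section{Preliminaries}
\subsection{Notations}
We write $[M]=\{1,\dots,M\}$, $y_+=\max\{y,0\}$ and $\clip(y)=\min\{y_+,1\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(x,r)$ is a closed ball. Logarithms are natural. The letters $c,C$ and the $O(\cdot)$ notation denote constants that depend only on the constant $L$ of Section \ref{sec:5}. In the lower bound they are absolute.

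\subsection{Federated Oracle Model}
Client $m$ holds i.i.d.\ samples $\zeta^m_1,\zeta^m_2,\dots$, independent across clients. In one \emph{step}, each client may choose a point $x$ and an index $u$, and observe $g^m(x;\zeta^m_u)$ and $\nabla g^m(x;\zeta^m_u)$. Samples may be reused, and different clients may query different points. The queries and the output may depend on shared randomness and on all earlier answers of all clients.

The \emph{sample complexity} is the number $T$ of steps. Equivalently, it is the sum over communication rounds of the largest number of queries made by a client in that round. When all clients sample at the same rate, as in \cite{huang}, it is the number of queries per client. It measures parallel time, and is different from the total work of a method that leaves most clients idle.

\section{Federated List Descent Algorithm}
FedList rests on two observations. First, with $n$ samples per client, many clients can jointly evaluate a version $\hat F$ of $F$ in which $f$ is smoothed at scale $\kappa\approx1/\sqrt{n\log M}$. Its values are within $O(\kappa^2)$ of those of $F$, and its gradients are within $O(\kappa)$.

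Second, we can afford $\kappa\approx\epsilon\sqrt b$ with $b$ nearly $\log M$, although the gradient error then exceeds $\epsilon$. That error lies close to a subspace of dimension about $b$, so we can try all its possible values. After $b$ correct gradient steps, $F$ has decreased by about $b\epsilon^2\approx\kappa^2$, and the values of $\hat F$ detect this.

Let $\ell=\log M$, and let $b=2^h$ be the largest power of two not exceeding $c_0\ell/\log^4\ell$. Set
\begin{gather*}
s=\frac{\epsilon}{4L^3},\qquad r=bs,\qquad D=\Big\lceil\frac{C_0}{\epsilon\sqrt b}\Big\rceil,\qquad n=\frac{200D^2}{\ell},\\
J=\lceil(128Lh)^2b\rceil,\qquad B=\lceil M^{1/5}\rceil,
\end{gather*}
where $c_0$ is a small constant and $C_0$ is a large one. Every use of $\zeta$ below is a fresh sample, except that the two terms of a difference share one sample.

\begin{algorithm}[h]
\caption{FedList}\label{alg:1}
\begin{algorithmic}[1]
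\STATE Set $x=0$.
\FOR{$t=0,1,\dots,\lfloor 8L/(r\epsilon)\rfloor$}
\IF{$t$ is a multiple of $\lfloor1/r\rfloor$}
\STATE Each client sends a median $c_m$ of $\lceil16\ell\rceil$ values $g^m(x;\zeta)$ and forms $P_m$. It privately resets $Z_m$ to a Poisson factor for $g^m(x;\zeta)-c_m$ with intensity $n$.
\ENDIF
\STATE Each client sends $a_m=\nabla g^m(x;\zeta)$. Let $\mathcal S$ be spanned by the top $\min\{J,d\}$ eigenvectors of $S=\frac1M\sum_ma_ma_m^\top$.
\STATE Compute $\List_h(x)$. Call Estimate at $x$ and at each listed point. Let $z$ be the listed point with the smallest $\tilde F$.
\IF{$\tilde F(z)\le\tilde F(x)-r\epsilon/4$}
\STATE Each client multiplies $Z_m$ by a Poisson factor for $g^m(z;\zeta)-g^m(x;\zeta)$ with intensity $nr$. Set $x=z$.
\ELSE
\STATE Return the result of the final test.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{The surrogate.} Given a rough estimate $c_m$ of its inner value, client $m$ replaces $f$ by the trigonometric polynomial of Lemma \ref{lem:1} below,
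\[
P_m(u)=f(c_m)+\sum_{|j|\le D}p_{mj}e^{\ii\omega_j(u-c_m)},\qquad \omega_j=\frac{j}{2L}.
\]
The surrogate is $\hat F(y)=\frac1M\sum_mP_m(g^m(y))$. A \emph{Poisson factor} for a random variable $Y$, with intensity $\nu$, is the random function
\[
Z(\omega)=\prod_{u=1}^{K}\Big(1+\frac{\ii\omega Y_u}{\nu}\Big),
\]
where $K\sim\mathrm{Poisson}(\nu)$ and the $Y_u$ are independent copies of $Y$. Client $m$ stores a product $Z_m$ of such factors, which estimates $e^{\ii\omega(g^m(x)-c_m)}$ at the current iterate $x$.

\textbf{Estimate$(y)$.} The server draws $B$ clients independently and uniformly. A drawn client $m$ multiplies $Z_m$ by a Poisson factor for $g^m(y;\zeta)-g^m(x;\zeta)$ with intensity $1$. With $Z$ denoting the product, it returns
\[
\mathrm{Re}\sum_jp_{mj}Z(\omega_j)\qquad\text{and}\qquad\Big(\mathrm{Re}\sum_j\ii\omega_jp_{mj}Z(\omega_j)\Big)\nabla g^m(y;\zeta).
\]
The average of the scalars, plus $\frac1M\sum_mf(c_m)$, is $\tilde F(y)$. The average of the vectors is $\tilde w(y)$.

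\textbf{The lists.} Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Let $\mathcal N$ be a net of the unit ball of $\mathcal S$, with mesh $1/(64Lh\sqrt b)$ and size $W\le(192Lh\sqrt b)^J$. We define sets $\List_j(y)\subset\mathbb B(y,2^js)$ of at most $W$ points recursively.
\begin{itemize}
\item For $j=0$, call Estimate$(y)$. List the points $y-sw/\|w\|$ for all $w\in\tilde w(y)+L\epsilon\sqrt b\,\mathcal N$, with $0/0=0$. We call $y$ a \emph{base point}.
\item For $j\ge1$, compute $\List_{j-1}(y)$, and then compute $\List_{j-1}(y')$ for all its members $y'$ in parallel. Call Estimate in parallel at all points $z$ of these second lists. Group them by the point of $\mathcal N$ nearest to $\Pi(z-y)/(2^js)$. From each group keep one point with the smallest $\tilde F$.
\end{itemize}

\textbf{The final test.} For all base points $y$ of the current iteration in parallel, draw $B$ clients independently and uniformly. Each returns $f'(\bar g)\nabla g^m(y;\zeta)$, where $\bar g$ is the mean of $\lceil\epsilon^{-2}\rceil$ further values $g^m(y;\zeta)$. Output the base point whose averaged vector is shortest.

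The algorithm aborts and outputs $0$ if a client is drawn twice during the run, if a Poisson count of intensity $\nu$ exceeds $2\nu+2\ell$, or if the loop ends without returning.

\section{Complexity Analysis}\label{sec:5}
This section states the results, and the Appendix proves them. The assumptions are Assumptions 1--4 and 6 of \cite{huang}, specialized to \eqref{eq:1} and written with one constant $L\ge1$. The remaining assumption there concerns the algorithm's adaptive matrices.

\begin{assumption}[Lipschitz Gradients]\label{as:1}
The maps $f'$ and $\nabla g^m(\cdot;\zeta)$ are $L$-Lipschitz for all $m,\zeta$.
\end{assumption}
\begin{assumption}[Bounded Gradients]
$|f'|\le L$ and $\|\nabla g^m(x;\zeta)\|\le L$ for all $m,x,\zeta$.
\end{assumption}
\begin{assumption}[Bounded Variances]
$\E|g^m(x;\zeta)-g^m(x)|^2\le L^2$ for all $m,x$.
\end{assumption}
\begin{assumption}[Bounded Gap]\label{as:4}
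$F(0)-\inf F\le L$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{as:5}
$|g^m(x)-g^j(x)|\le L$ for all $m,j,x$.
\end{assumption}
Bounds on the variance and heterogeneity of the gradients follow from Assumption 2. Also $\|\nabla F\|\le L^2$, and $\nabla F$ is $2L^3$-Lipschitz. The algorithm uses two standard facts.

\begin{lemma}\label{lem:1}
For every $c_m$ and $D\ge1$, there are coefficients $|p_{mj}|\le C$ such that $P_m$ is real and satisfies $|f-P_m|\le C/D^2$ and $|f'-P_m'|\le C/D$ on $[c_m-3L,c_m+3L]$.
\end{lemma}
\begin{lemma}\label{lem:2}
A Poisson factor satisfies $\E Z(\omega)=e^{\ii\omega\E Y}$ and $\E|Z(\omega)|^2=e^{\omega^2\E Y^2/\nu}$.
\end{lemma}

\subsection{Lower Bound for All Algorithms}
\begin{theorem}\label{th:1}
There are absolute constants $L,c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\log^6(1/\epsilon)\le M\le\exp(\epsilon^{-1/4})$, and let $f$ be given by \eqref{eq:f}. For every randomized algorithm that uses
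\[
T\le\frac{c}{\epsilon^3\log^2(M/\epsilon)}
\]
steps, there is an instance of \eqref{eq:1} in dimension $O(\epsilon^{-1}\log(M/\epsilon))$ that satisfies Assumptions \ref{as:1}--\ref{as:5} and on which $\|\nabla F(\hat x)\|>10\epsilon$ with probability at least $1-6\epsilon$.
\end{theorem}

\begin{remark}
The theorem also applies to the general problem of \cite{huang}, which contains \eqref{eq:1}. Hence the sample complexity $\tilde O(\epsilon^{-3})$ is optimal up to logarithms for every polynomial $M$ in the stated range, whatever the adaptive matrices or the amount of communication. For polynomial $M\ge1/\epsilon$, passing from $f(y)=y$ to \eqref{eq:f} raises the complexity from $\tilde O(\epsilon^{-2})$ to $\tilde\Omega(\epsilon^{-3})$.
\end{remark}

\begin{remark}
The instance hides $1/\epsilon$ sign vectors, each with $k\approx\log(M/\epsilon)$ entries, so that they cannot be guessed. Each entry is encoded in the distribution of the inner means within one group of clients. A gradient of size $\epsilon$ requires a signal of size $\epsilon\sqrt k$ in each group. Moment matching conceals this signal for about $1/(\epsilon^2k^2)$ steps. The samples that encode one vector can be reached only after the previous vector has been found.
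\end{remark}

\subsection{Convergence Properties of FedList}
\begin{theorem}\label{th:2}
Suppose Assumptions \ref{as:1}--\ref{as:4} hold, $\epsilon$ is small enough in terms of $L$, and $\epsilon^{-200}\le M\le\exp(\epsilon^{-1/4})$. In every dimension, Algorithm \ref{alg:1} run with accuracy parameter $\epsilon/C$ returns $\hat x$ with $\E\|\nabla F(\hat x)\|\le\epsilon$. It uses $O(\epsilon^{-2})$ communication rounds and
\[
T=O\Big(\frac{(\log\log M)^4}{\epsilon^3\log^2M}\Big)
\]
steps.
\end{theorem}

\begin{remark}
In this range $\log(M/\epsilon)=\Theta(\log M)$. For every sufficiently large constant $L$, the optimal sample complexity $T^*$ therefore satisfies
\[
\frac{c}{\epsilon^3\log^2M}\le T^*\le\frac{C(\log\log M)^4}{\epsilon^3\log^2M}.
\]
The exponent $200$ is not optimized. FedList is not meant as a practical method. It shows that both logarithms in Theorem \ref{th:1} are necessary.
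\end{remark}

\section{Conclusions}
For the robust federated objective \eqref{eq:1}, many clients improve the $\epsilon^{-3}$ sample complexity by a factor of $(\log M)^{2-o(1)}$, and no algorithm does better. Three questions remain open here: the $(\log\log M)^4$ gap, the exact logarithmic factor for $M<\epsilon^{-200}$, and whether the same speedup is attainable with vector-valued inner functions.

\appendix
\section{Appendix}
Throughout, $\epsilon$ is sufficiently small. The notation of Section \ref{sec:A1} is independent of the parameters of Algorithm \ref{alg:1}.

\subsection{Proof of the Lower Bound}\label{sec:A1}
We use three published results.
\begin{itemize}
\item[(F1)] Let $k$ be even, and let $\delta_k$ be the uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $k$. There are two probability measures on $[-1,1]$ with equal moments up to order $k$ whose integrals of $|u|$ differ by $2\delta_k$ \cite[Lemma 1]{cailow}. By Bernstein's theorem, also stated in \cite{cailow}, $k\delta_k\to0.280\ldots$.
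\item[(F2)] A $1$-Lipschitz function on $[-a,a]$ is uniformly within $Ca/k$ of a polynomial of degree at most $k$ (Jackson's theorem \cite{devore}).
\item[(F3)] The empirical distribution function of $G$ i.i.d.\ real variables is uniformly within $u$ of the true one with probability at least $1-2e^{-2Gu^2}$ \cite{massart}.
\end{itemize}

Let $k$ be the smallest even integer with $k\ge40\log(M/\epsilon)$, and put
\[
N=\lfloor1/\epsilon\rfloor,\quad G=\Big\lfloor\frac M{2k}\Big\rfloor,\quad \kappa=100\epsilon\sqrt k,\quad a=\frac{2\kappa}{\delta_k},\quad n=\Big\lfloor\frac{k}{11a^2}\Big\rfloor.
\]
The range of $M$ gives $k=O(M^{1/6})$ and $k=O(\epsilon^{-1/4})$. Consequently
\begin{align}\label{eq:par}
G\ge k^4,\qquad \kappa\le a\le8k\kappa\le k^{-1/2},\qquad \frac{c}{\epsilon^2k^2}\le n\le\epsilon^{-2}.
\end{align}
Rescale the measures of (F1) to $[-a,a]$ and call them $\nu_+$ and $\nu_-$, where $\nu_-$ has the larger integral of $|u|$. Let $\bar\nu=(\nu_++\nu_-)/2$. From $u_+=(u+|u|)/2$ and (F2),
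\begin{align}\label{eq:prior}
\int u_+\,d(\nu_\pm-\bar\nu)=\mp\kappa,\qquad \sup_t\Big|\int(u+t)_+\,d(\nu_\pm-\bar\nu)\Big|\le C\kappa.
\end{align}

\begin{lemma}\label{lem:tv}
Draw $\mu\sim\nu_\pm$ and then $n$ independent signs with mean $\mu$. The two resulting laws $\mathsf P_\pm$ on $\{-1,1\}^n$ are within $2^{-k}$ in total variation.
\end{lemma}
\begin{proof}
Their densities with respect to the uniform law are $p_\pm(y)=\int\prod_{u\le n}(1+\mu y_u)\,d\nu_\pm(\mu)$. Expand in the orthonormal monomials. The terms of degree at most $k$ agree, and $ena^2/k\le1/4$. Hence
\[
\|p_+-p_-\|_{L^2}^2\le4\sum_{j>k}\binom nja^{2j}\le4\sum_{j>k}\Big(\frac{ena^2}{j}\Big)^j\le\frac43\,4^{-k}.
\]
The total variation distance is at most $\frac12\|p_+-p_-\|_{L^2}$.
\end{proof}

\paragraph{A potential with one hidden direction.} Define
\[
H(\varrho)=\int_0^\varrho\clip(u/\epsilon)\,du,\quad \beta(u)=\clip(\tfrac32-u),\quad \Gamma(\varrho)=2\int_0^\varrho\beta(u)H'(u)\,du,\quad \psi(t)=(2t-1)_+^2.
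\]
For a unit vector $\theta\in\R^k$, let $V_\theta(0)=0$ and
\[
V_\theta(y)=H(\|y\|)-\Gamma(\|y\|)\,\psi\big(\langle\theta,y\rangle/\|y\|\big).
\]
We say that $y$ \emph{hits} $\theta$ if $y\ne0$ and $\langle\theta,y\rangle\ge\|y\|/2$. Every point of $\mathbb B(\theta,1/4)$ hits $\theta$.

\begin{lemma}\label{lem:V}
The gradient of $V_\theta$ is bounded by $C$ and is $C/\epsilon$-Lipschitz. Moreover:
\begin{itemize}
\item[(a)] If $y$ does not hit $\theta$, then $V_\theta$ and $H(\|\cdot\|)$ have the same value and gradient at $y$.
\item[(b)] If $\|y\|\ge\epsilon$, then $\|\nabla V_\theta(y)\|\ge\frac14\min\{1,\|y-\theta\|\}$.
\item[(c)] If $\|y\|\le\epsilon$ and $\tau\ge0$, then $\|\nabla V_\theta(y)-\tau\theta\|\ge\tau/2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\nabla V_\theta(0)=0$. For $y\neq0$, write $y=\varrho e$ with $\|e\|=1$, and let $t=\langle\theta,e\rangle$. Then
\begin{align}\label{eq:gradV}
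\nabla V_\theta(y)=H'(\varrho)\big(1-2\beta(\varrho)\psi(t)\big)e-\frac{\Gamma(\varrho)}{\varrho}\psi'(t)(\theta-te),
\end{align}
and the two terms are orthogonal. Both $H'(\varrho)$ and $\Gamma(\varrho)/\varrho$ are $O(\min\{\varrho/\epsilon,1\})$ and $O(1/\epsilon)$-Lipschitz. The derivatives of $e$ and $t$ in $y$ are $O(1/\varrho)$. This gives the first claim. Part (a) holds because $\psi=\psi'=0$ for $t\le1/2$.

(b) If $\varrho\ge3/2$ or $t\le3/4$, the first term of \eqref{eq:gradV} has norm at least $1/2$. Otherwise let $w=\sqrt{1-t^2}$. The function $\Gamma$ is concave on $[\epsilon,3/2]$, with $\Gamma(\epsilon)=\epsilon$ and $\Gamma(3/2)=2-\epsilon$, so $\Gamma(\varrho)\ge\varrho$. Since $\psi'(t)\ge2$, the second term has norm at least $2w$. Next, $1-\psi(t)=4t(1-t)\le2w$ and $|1-2\beta(\varrho)|\ge|\varrho-1|$. So the first term has norm at least $|\varrho-1|-4w$. Therefore
\[
\|y-\theta\|\le|\varrho-1|+\|e-\theta\|\le|\varrho-1|+2w\le4\|\nabla V_\theta(y)\|.
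\]

(c) The case $y=0$ is clear. Otherwise
\[
\nabla V_\theta(y)=\frac\varrho\epsilon\big[(1-2\psi+t\psi')e-\psi'\theta\big],\qquad 1-2\psi+t\psi'\ge1.
\]
If $t\le\sqrt3/2$, then $\theta$ is at distance at least $1/2$ from the ray $\{\lambda e:\lambda\ge0\}$, and the claim follows because $\psi'\ge0$. If $t>\sqrt3/2$, then $\psi(t)>1/2$. In that case \eqref{eq:gradV} gives $\langle\nabla V_\theta(y),\theta\rangle\le0$, and the norm is at least $\tau$.
\end{proof}

\paragraph{The instance.} Write $x=(x_1,\dots,x_N)$ with $x_i=(x_{ij})_{j\le k}\in\R^k$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/32]$ and $0$ on $[1/16,\infty)$. Define
\[
\chi_i(x)=\chi\Big(\|x_i\|^2+\sum_{l<i}\|x_l-\theta_l\|^2\Big),\qquad \phi_j(x;u)=\sum_{i=1}^N\chi_i(x)(u_i+x_{ij}),\quad u\in[-1,1]^N.
\]
The supports of the $\chi_i$ are disjoint, because $x_i$ cannot be within $1/4$ of both $0$ and $\theta_i$. Hence the value, gradient and Hessian of $\phi_j(\cdot;u)$ are bounded by absolute constants.

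Let $Q(y)=\int_0^{\|y\|}\clip(u-2)\,du$ and $U_\theta=V_\theta-Q$, so that $|U_\theta|\le3$. Let $\gamma=C_2\epsilon$, with $C_2$ chosen below. There are two kinds of clients.
\begin{itemize}
\item There are $k$ groups of $G$ \emph{noisy clients}. For $m$ in group $j$, draw $\mu^m_i\sim\nu_{\mathrm{sign}(\theta_{ij})}$, independently over $m$ and $i$ given the $\theta_i$. These means are part of the instance. A sample $\zeta\in\{-1,1\}^N$ has independent entries with means $\mu^m_i$, and
\[
g^m(x;\zeta)=\phi_j(x;\zeta)+\gamma\sum_iQ(x_i).
\]
\item The other $M_0=M-kG\ge M/2$ clients are \emph{noiseless}, with
\[
g^m(x)=\frac M{M_0}\Big(\gamma\sum_iU_{\theta_i}(x_i)-\frac GM\sum_{j=1}^k\E_{u\sim\bar\nu^{\otimes N}}f(\phi_j(x;u))\Big)-C_3+\gamma\sum_iQ(x_i).
\]
The first term is bounded by an absolute constant, since $\gamma N\le C_2$. We take $C_3$ larger than this bound.
\end{itemize}

Every sample function has a bounded, Lipschitz gradient, because $\gamma\sqrt N\le C_2$ and $\gamma/\epsilon=C_2$. Every sample function is also within a constant of the same nonnegative function $\gamma\sum_iQ(x_i)$. This bounds the variance and the heterogeneity. It bounds $F(0)-\inf F$ as well, since $Q(0)=0$ and $f(y)\ge y$. So Assumptions \ref{as:1}--\ref{as:5} hold with an absolute constant $L$.

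Let $\hat\nu_{ij}$ be the empirical law of the $\mu_i^m$ in group $j$, and put
\[
A_{ij}(t)=\int(u+t)_+\,d(\hat\nu_{ij}-\bar\nu)(u).
\]
This function is $1$-Lipschitz. Call the instance \emph{good} if, for all $i,j$, the distribution function of $\hat\nu_{ij}$ is uniformly within $k^{-3/2}$ of that of $\nu_{\mathrm{sign}(\theta_{ij})}$. By (F3) and \eqref{eq:par}, this has probability at least $1-2Nke^{-2k}\ge1/2$. On a good instance, the integrals of a $1$-Lipschitz function under these two laws differ by at most $2ak^{-3/2}\le1600\epsilon$. With \eqref{eq:prior} and the equality of first moments, we obtain
\begin{align}\label{eq:A}
|A_{ij}(0)+\kappa\sqrt k\,\theta_{ij}|\le C\epsilon,\qquad |A_{ij}(1)|\le C\epsilon,\qquad \sup_t|A_{ij}(t)|\le C\kappa.
\end{align}

\begin{lemma}\label{lem:stat}
For a suitable absolute constant $C_2$, the following holds on every good instance. If $\|\nabla F(x)\|\le10\epsilon$, then $x_N$ hits $\theta_N$.
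\end{lemma}
\begin{proof}
Consider first the region where $\|x_i\|<2$ for all $i$. There $Q$ vanishes, and the noiseless clients have negative values, on which $f$ is the identity. For $\lambda\in[0,1]$ and $|v|\le1$ we have $f(\lambda v)=\lambda v+\lambda^2v_+^2/2$. Since the $\chi_i$ have disjoint supports, it follows that
\begin{gather}
F(x)=\gamma\sum_iV_{\theta_i}(x_i)+\Phi(x)+\text{const},\label{eq:F}\\
\Phi(x)=\frac GM\sum_{i,j}\Big(\chi_i(x)A_{ij}(1)+\chi_i(x)^2\int_{-a}^{x_{ij}}A_{ij}(t)\,dt\Big).\nonumber
\end{gather}
Near any point at most one $i$ contributes to $\Phi$, and for this $i$ we have $\sum_j|x_{ij}|\le\sqrt k$. By \eqref{eq:par} and \eqref{eq:A},
\[
\|\nabla\Phi(x)\|\le\frac Ck\Big(k\epsilon+\kappa\sum_j(|x_{ij}|+a)+\kappa\sqrt k\Big)\le C_1\epsilon,
\]
where $C_1$ does not depend on $C_2$. Set $C_2=32(C_1+10)$.

Now let $\|\nabla F(x)\|\le10\epsilon$, and suppose that $\|x_l\|\ge2$ for some $l$. Near $x$, the functions $\chi_i$ with $i\ge l$ vanish, so no $\phi_j$ depends on $x_l$. The radial derivatives of $U_{\theta_l}$ and $Q$ at $x_l$ are nonnegative and sum to $1$. Thus every $g^m$ has a nonnegative radial derivative in block $l$, and for noiseless clients it is at least $\gamma$. As $f'\ge1$, we get $\|\nabla F(x)\|\ge\gamma/2>10\epsilon$, a contradiction.

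So \eqref{eq:F} holds near $x$, and it gives $\sum_i\|\nabla V_{\theta_i}(x_i)\|^2\le32^{-2}$. By Lemma \ref{lem:V}(b),
\begin{align}\label{eq:close}
\sum_{i:\,\|x_i\|\ge\epsilon}\|x_i-\theta_i\|^2\le\frac1{64}.
\end{align}
Suppose some block has $\|x_i\|<\epsilon$, and take the first such $i$. By \eqref{eq:close}, $\chi_i=1$ near $x$. By \eqref{eq:A},
\[
\nabla_{x_i}\Phi(x)=\frac GM\big(A_{ij}(x_{ij})\big)_{j\le k}=-\tau\theta_i+\xi,\qquad \tau=\frac{100\epsilon Gk}{M}\ge40\epsilon,\qquad \|\xi\|\le\frac{C\epsilon}{\sqrt k}\le\epsilon.
\]
Lemma \ref{lem:V}(c) then gives $\|\nabla_{x_i}F(x)\|\ge19\epsilon$, again a contradiction. Hence \eqref{eq:close} covers every block, and $\|x_N-\theta_N\|\le1/8$.
\end{proof}

\begin{lemma}\label{lem:hide}
If an algorithm uses at most $Nn$ steps, then $\hat x_N$ hits $\theta_N$ with probability at most $3\epsilon$. The probability is over the instance, the samples and the algorithm.
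\end{lemma}
\begin{proof}
Divide time into $N$ phases of $n$ steps. Treat the output as a last, unanswered query of phase $N$. Define a \emph{reference run} that answers the queries of phase $i$ after two changes to the formulas for the clients:
\begin{itemize}
\item $V_{\theta_l}$ is replaced by $H(\|\cdot\|)$ for all $l\ge i$;
\item $\chi_l$ is replaced by $0$ for all $l>i$.
\end{itemize}
Call a query $x$ in phase $i$ \emph{early} if $x_l$ hits $\theta_l$ for some $l\ge i$. A query that is not early has the same true and reference answers. Indeed, Lemma \ref{lem:V}(a) covers the first change. Also $\|x_i-\theta_i\|>1/4$, so every $\chi_l$ with $l>i$ vanishes near $x$. The two runs therefore agree up to the first early query, and it suffices to bound the probability of an early query in the reference run.

Fix $l$ and consider the reference run through phase $l$. Its answers involve only $\theta_1,\dots,\theta_{l-1}$ and the first $l$ entries of the samples. The $l$-th entries are read only in phase $l$, so each noisy client reads at most $n$ of them. Given $\mu_l^m$, they are i.i.d.\ and independent of everything else. We may thus generate them, in order of first use, from a row $Y^m\in\{-1,1\}^n$.

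The run is then a function of the rows $Y=(Y^m)_m$ and of randomness independent of $(\theta_l,Y)$. Given $\theta_l$, the rows are independent, each with law $\mathsf P_+$ or $\mathsf P_-$. By Lemma \ref{lem:tv}, replacing all rows with independent draws from $\mathsf P_+$ changes probabilities by at most $M2^{-k}$. After this replacement the queries are independent of $\theta_l$. By Hoeffding's inequality, the $l$-th block of each query hits $\theta_l$ with probability at most $e^{-k/8}\le(\epsilon/M)^5$.

Summing over $l$ and using $Nn\le\epsilon^{-3}$, the probability of an early query is at most
\[
N\big(M2^{-k}+(MNn+1)e^{-k/8}\big)\le3\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
By \eqref{eq:par}, $Nn\ge c\epsilon^{-3}/\log^2(M/\epsilon)$. Good instances have probability at least $1/2$. By Lemma \ref{lem:hide}, there is therefore a good instance on which $\hat x_N$ hits $\theta_N$ with probability at most $6\epsilon$. Lemma \ref{lem:stat} completes the proof.
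\end{proof}

\subsection{Proof of the Upper Bound}
\begin{proof}[Proof of Lemma \ref{lem:1}]
Multiply $f(c_m+u)-f(c_m)$ by a fixed smooth cutoff that equals $1$ on $[-3L,3L]$ and vanishes outside $[-6L,6L]$. Extend the product with period $4\pi L$ and call it $\varphi$. Then $|\varphi|\le C$ and $\varphi'$ is $C$-Lipschitz.

The Jackson kernel $\mathcal K$ is an even, nonnegative trigonometric polynomial of degree at most $D$. Over one period centered at $0$, it has integral $1$ and second moment $O(D^{-2})$ \cite{devore}. Set $P_m(c_m+\cdot)=f(c_m)+\varphi*\mathcal K$. The coefficients are bounded by $\sup|\varphi|$. Taylor's formula and the evenness of $\mathcal K$ give $|\varphi*\mathcal K-\varphi|\le C/D^2$. The Cauchy--Schwarz inequality gives $|\varphi'*\mathcal K-\varphi'|\le C/D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:2}]
Condition on $K$ and use $\E z^K=e^{\nu(z-1)}$. Take $z=1+\ii\omega\E Y/\nu$ for the mean and $z=1+\omega^2\E Y^2/\nu^2$ for the second moment.
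\end{proof}

We analyze the algorithm with accuracy parameter $\epsilon$, assuming only $1/\epsilon=O(M^{1/200})$ and $\ell\le\epsilon^{-1/4}$. Both conditions survive replacing $\epsilon$ by $\epsilon/C$. They imply that $h\ge1$, $b=o(\ell)$ and $hb^{3/2}\epsilon=o(1)$ as $\epsilon\to0$. Choose $C_0$ so that Lemma \ref{lem:1} gives
\begin{align}\label{eq:P}
|f-P_m|\le\frac{r\epsilon}{32},\qquad |f'-P_m'|\le\epsilon\sqrt b\qquad\text{on }[c_m-3L,c_m+3L].
\end{align}

\begin{lemma}\label{lem:acc}
For small enough $c_0$, the following hold together with probability $1-O(M^{-1/10})$.
\begin{itemize}
\item[(a)] No client is drawn twice, and no Poisson count exceeds its limit.
\item[(b)] Every call of Estimate has $|\tilde F(y)-\hat F(y)|\le\epsilon^3$ and $\|\tilde w(y)-\nabla\hat F(y)\|\le\epsilon^3$. Every average in the final test is within $2L^3\epsilon$ of $\nabla F(y)$.
\item[(c)] In every iteration, the residual $R=F-\hat F$ satisfies, on $\mathbb B(x,r)$,
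\[
|R|\le\frac{r\epsilon}{32},\qquad\|\nabla R\|\le L\epsilon\sqrt b,\qquad\|(I-\Pi)\nabla R\|\le\frac{\epsilon}{64h}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Counting.} A call of $\List_j$ with $j\ge1$ makes at most $1+W$ recursive calls and $W^2$ further calls of Estimate. Since $\log W=O(bh^3)$, one iteration makes at most $(1+W)^{h+3}=\exp(O(bh^4))$ calls of Estimate. As $h\le\log_2\ell$, this is at most $M^{1/50}$ for small $c_0$. There are $O(\epsilon^{-2})$ iterations. So the run, including the final test, computes $O(M^{0.03})$ averages and draws $O(M^{0.23})$ clients. A repeated draw has probability $O(M^{-0.54})$.

A Poisson count of intensity $\nu$ exceeds $2\nu+2\ell$ with probability at most $e^{\nu(e-1)-2\nu-2\ell}\le M^{-2}$, and there are $O(M\epsilon^{-2})$ counts. This proves (a). From now on we ignore the limit on the counts.

\emph{Medians.} By Chebyshev's and Hoeffding's inequalities, each $c_m$ is within $2L$ of $g^m$ at the reset point, except with probability $M^{-2}$. We charge these failures by a union bound, and consider only histories in which all medians computed so far are accurate. Every point examined before the next reset is within distance $1$ of the reset point. So $|g^m(y)-c_m|\le3L$ on $\mathbb B(x,r)$, and \eqref{eq:P} applies there.

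\emph{Independence.} The factors in $Z_m$ use their own samples and affect nothing until client $m$ is drawn. We may therefore generate them at the moment of the draw, along the path that is known by then. Up to the first repeated draw, this produces the same law as generating new factors for \emph{every} draw. We analyze this latter process. In it, the $B$ answers to a call are i.i.d.\ given the past.

\emph{Part (b).} By Lemma \ref{lem:2} and telescoping, the product used by a drawn client has $\E Z(\omega)=e^{\ii\omega(g^m(y)-c_m)}$. Hence $\tilde F(y)$ and $\tilde w(y)$ are unbiased for $\hat F(y)$ and $\nabla\hat F(y)$. The product consists of one reset factor, at most $1/r$ factors for moves, and one factor of intensity $1$. For $|\omega|\le D/(2L)$,
\[
\log\E|Z(\omega)|^2\le\frac{D^2}{4L^2}\Big(\frac{5L^2}{n}+\frac1r\cdot\frac{L^2r^2}{nr}+L^2r^2\Big)\le\frac{3\ell}{400}+Cb\le\frac{\ell}{50}.
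\]
Each answer thus has second moment $O(D^4M^{1/50})=O(M^{0.04})$. By Chebyshev's inequality, an average has error above $\epsilon^3$ with probability $O(M^{0.04}\epsilon^{-6}/B)=O(M^{-0.13})$.

In the final test, each answer has norm at most $L^2$ and bias at most $L^2\,\E|\bar g-g^m(y)|\le L^3\epsilon$. The same deviation bound applies. A union bound over the $O(M^{0.03})$ averages proves (b).

\emph{Part (c).} We have $\nabla R(y)=\frac1M\sum_m(f'-P'_m)(g^m(y))\nabla g^m(y)$, so the first two bounds follow from \eqref{eq:P}.

For the third, condition on the past. Then $\E\|S-\E S\|_F^2\le L^4/M$. So $\|S-\E S\|_F\le\epsilon^2$ in all iterations, except with probability $O(\epsilon^{-6}/M)$. Let $u\perp\mathcal S$ be a unit vector. Since $\mathrm{tr}\,S\le L^2$, we have $u^\top Su\le L^2/J$. Jensen's inequality gives
\[
\frac1M\sum_m\langle\nabla g^m(x),u\rangle^2\le u^\top(\E S)u\le\frac{L^2}J+\epsilon^2.
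\]
For $y\in\mathbb B(x,r)$, the Cauchy--Schwarz inequality and the smoothness of $g^m$ now yield
\[
|\langle\nabla R(y),u\rangle|\le\epsilon\sqrt b\Big(\frac L{\sqrt J}+\epsilon+Lr\Big)\le\frac{\epsilon}{128h}+O(b^{3/2}\epsilon^2)\le\frac\epsilon{64h}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:list}
Assume the conclusions of Lemma \ref{lem:acc}. Suppose every base point of an iteration has $\|\nabla F\|\ge\epsilon$. Then every call $\List_j(y)$ in that iteration returns a point $z$ with
\[
F(z)\le F(y)-2^js\epsilon\Big(\frac12-\frac j{8h}\Big).
\]
In particular, some $z\in\List_h(x)$ has $F(z)\le F(x)-\frac38r\epsilon$.
\end{lemma}
\begin{proof}
All points involved lie in $\mathbb B(x,r)$. We use induction on $j$.

For $j=0$, approximate $\Pi\nabla R(y)$ by a point of $L\epsilon\sqrt b\,\mathcal N$. This gives a candidate direction $w$ with
\[
\|w-\nabla F(y)\|\le\epsilon^3+\frac{\epsilon}{64h}+\frac\epsilon{64h}\le\frac\epsilon8.
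\]
Then $\langle\nabla F(y),w/\|w\|\rangle\ge\frac34\epsilon$. By smoothness, the step decreases $F$ by at least $\frac34s\epsilon-L^3s^2=\frac12s\epsilon$.

For $j\ge1$, apply the induction hypothesis twice. Before trimming, there is a point $z$ with $F(z)\le F(y)-2^js\epsilon(\frac12-\frac{j-1}{8h})$. Let $z'$ be the point kept from its group. Then
\[
\hat F(z')\le\hat F(z)+2\epsilon^3,\qquad\|\Pi(z'-z)\|\le\frac{2^{j+1}s}{64Lh\sqrt b},\qquad\|z'-z\|\le2^{j+1}s.
\]
Integrating Lemma \ref{lem:acc}(c) along the segment from $z$ to $z'$ gives
\[
R(z')-R(z)\le L\epsilon\sqrt b\,\|\Pi(z'-z)\|+\frac\epsilon{64h}\|z'-z\|\le\frac{2^js\epsilon}{16h}.
\]
Since $2\epsilon^3\le s\epsilon/(16h)$, we conclude that $F(z')\le F(z)+2^js\epsilon/(8h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
\emph{Accuracy.} Assume the conclusions of Lemma \ref{lem:acc}. Within an iteration, a difference of two values of $\tilde F$ is within $r\epsilon/16+2\epsilon^3\le r\epsilon/8$ of the corresponding difference of $F$. Each accepted move therefore decreases $F$ by at least $r\epsilon/8$. By Assumption \ref{as:4}, some move is rejected before the loop ends.

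In that iteration no listed point has $F(z)\le F(x)-\frac38r\epsilon$, since otherwise the move would be accepted. By Lemma \ref{lem:list}, some base point has $\|\nabla F\|<\epsilon$. The final test then returns a point with $\|\nabla F\|\le(1+4L^3)\epsilon$. The exceptional event contributes $O(L^2M^{-1/10})=O(\epsilon)$ to the expectation. So $\E\|\nabla F(\hat x)\|\le C\epsilon$, and running the algorithm with $\epsilon/C$ gives the stated accuracy.

\emph{Rounds.} The number $t_j$ of sequential stages of Estimate calls in $\List_j$ satisfies $t_0=1$ and $t_j=2t_{j-1}+1$. Hence $t_h<2b$. There are $O(1/(r\epsilon))=O(1/(b\epsilon^2))$ iterations, and so $O(\epsilon^{-2})$ stages and rounds.

\emph{Steps.} The drawn clients are distinct, so each stage takes $O(\ell)$ steps. Each of the $O(1/\epsilon)$ resets takes $O(n+\ell)$ steps. Each of the $O(1/(r\epsilon))$ moves takes $O(nr+\ell)$ steps. The final test takes $O(\epsilon^{-2})$ steps. In total,
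\[
T=O\Big(\frac n\epsilon+\frac\ell{\epsilon^2}\Big)=O\Big(\frac1{\epsilon^3b\ell}+\frac{\ell}{\epsilon^2}\Big)=O\Big(\frac{\log^4\ell}{\epsilon^3\ell^2}\Big),
\]
where the last step uses $b=\Theta(\ell/\log^4\ell)$ and $\ell^3\le1/\epsilon$.
\end{proof}

\end{document}
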